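# Symbiotic Learning for General Links: Oracle Rates in Heteroscedastic Regression and Efficient Rates in Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baby, Das, Nagaraj and Netrapalli showed that when the noise in Gaussian linear regression is proportional to $\langle f,x\rangle$, refining the regressor and $f$ in turn beats the parametric rate. They asked about more general noise. We study the model $y=\langle w,x\rangle+\sigma(F^\top x)\eta$, where $F$ has a fixed number of columns and both $F$ and the link $\sigma$ are unknown. For every even, quasiconvex, nondegenerate link, one polynomial-time estimator with $n$ samples is as accurate as the best estimator that knows all the variances and has $n/\mathrm{polylog}$ samples. No smoothness is needed.

This follows from a general theory of estimation rates in Gaussian multi-index models. Call an error matrix a *trap* if one more label resolves at most a $d/n$ fraction of the remaining uncertainty about the indices. For any known label distribution of polynomial resolution, our algorithm moves from a warm start to a trap. Conversely, low-degree estimators cannot get past a trap, even when handed an estimate of nearly that accuracy. The largest trap therefore determines the efficient rate in each direction, up to polylogarithmic factors in the sample size.

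## 1 Introduction

Labels of uneven quality should be weighted unevenly, but their quality usually has to be inferred from the same data. Baby et al. (2023) found that this can bring a polynomial gain. In the model $y=\langle w,x\rangle+\langle f,x\rangle\eta$, their algorithm SymbLearn has squared error $\tilde O(\|f\|^2(1/n+d^2/n^2))$, while least squares has error of order $\|f\|^2d/n$. The gain comes from a feedback loop. A better regressor exposes the noise, and a better noise model locates the quiet samples.

Their analysis uses the exact form of the noise, which turns the estimation of $f$ into phase retrieval. Their first open problem asks for a general link. We consider

$$y=\langle w,x\rangle+\sigma(F^\top x)\,\eta,\qquad x\sim N(0,I_d),\quad \eta\sim N(0,1),\tag{1}$$

where $\eta$ is independent of $x$, and $w$, $F\in\mathbb R^{d\times r}$ and $\sigma$ are all unknown. The same feedback is available in any model whose label depends on several projections of $x$. We ask how far it can go, and whether another efficient method can go further.

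### 1.1 Contributions

**Theorem 1 (Main Result, Informal).**

1. *In model (1), with any even, quasiconvex, nondegenerate link, the known-variance minimax rate is attainable in polynomial time without knowing $F$ or $\sigma$.*
2. *In a Gaussian multi-index model with known channel and a warm start, the error of the largest trap is attainable in polynomial time, in every direction. Estimators of polylogarithmic degree cannot do better.*

*Both statements hold up to polylogarithmic factors in the sample size.*

**Upper bound.** Our algorithm, SymbSearch, looks for a function of the label and the current indices that correlates with the rest of the covariate. Each one that it finds halves the volume of an error ellipsoid. The axes of this ellipsoid may shrink at very different rates, which lets one index help another.

**Lower bound.** We prove a Cramér–Rao type inequality for polynomial estimators. It needs no regularity of the label distribution, and it restricts the degree in each sample rather than the total degree.

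**Unknown links.** We show that in model (1) the search cannot stop before it has located enough quiet samples to match the oracle. This holds even if the link has jumps and long flat stretches.

**A computational gap.** Nondegeneracy matters. For a link that is constant outside one thin slab, low-degree estimators remain at the least squares rate, although the oracle error can be arbitrarily small.

The computational lower bounds are theorems about polynomial estimators, and only evidence about all efficient algorithms. For example, lattice methods can exploit exponentially small noise (Song et al., 2021). The exponent of our running time depends on the number of indices.

### 1.2 Related Work

The closest work is Baby et al. (2023), which treats $r=1$ with the known link $|t|$, a model also studied by Chaudhuri et al. (2017). Carroll (1982) and Robinson (1987) adapt to an unknown variance function asymptotically, in fixed dimension and with finite Fisher information. Compton and Schramm (2026) allow arbitrary variances that are independent of the covariates. Their efficient estimator needs about $d^{3/4}n^{1/4}$ quiet samples, and they give a statistical query lower bound at that threshold. In our model $\tilde O(d)$ quiet samples suffice. We share with them the use of residual tests at many scales, and the separate treatment of exceptional samples in lower bounds.

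For multi-index models, Damian et al. (2025) identify the power of $d$ needed to recover the index space of a fixed model. Diakonikolas et al. (2025) grow a subspace using conditional moments. Such methods provide warm starts, and our subject is the accuracy attainable afterwards.

For a fixed model and fixed $n/d$, the accuracy of message passing is described by state evolution (Barbier et al., 2019; Troiani et al., 2025), and is optimal among first-order methods (Celentano et al., 2020). Our traps are relaxed fixed points of that recursion. Here both the model and $n/d$ may vary freely, as they must if one is to discuss rates. Low-degree estimation bounds originate with Schramm and Wein (2022). Recent sharp results, such as Fu et al. (2026) and Tsirkas et al. (2026), concern additive Gaussian models.

We also borrow the following ideas:

- smoothed Fisher information (Gupta et al., 2022);
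- localization (Awasthi et al., 2017);
- the volume argument of the ellipsoid method, with projection in a changing norm (Hazan et al., 2007);
- Fisher information restricted to polynomials (Jarrett, 1984);
- reduction to equivariant polynomials (Kunisky et al., 2024);
- confidence bounds from symmetric replicates (Kuchibhotla et al., 2024).

### 1.3 Organization

Section 2 defines the models and benchmarks. Section 3 describes what can be learned from a rough estimate, and Section 4 builds the algorithms from this. Section 5 states the results and Section 6 explains the arguments. Full proofs are in the appendices.

### 1.4 Notation

A *frame* is a matrix with orthonormal columns. We write $\mathbb B$ for the unit ball, $\gamma$ for standard Gaussian measure, and $|Q|=\sqrt{\det Q}$. Constants $c,C$ depend only on the number of indices $k$, and also on $\kappa$ when Assumption 1 is in force. We assume $d\ge8k$ and $\varepsilon,\delta,\rho\in(0,1/8]$. Running times are in real arithmetic, with eigendecomposition and convex quadratic programming as primitives.

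## 2 Problem Formulation and Preliminaries

### 2.1 Multi-index models and traps

We observe $n$ independent pairs with $x\sim N(0,I_d)$ and $y\sim p(\cdot\mid W^\top x)$, where $W\in\mathbb R^{d\times k}$ is an unknown frame. The *channel* $p$ is a conditional density on an arbitrary label space, and may depend on $n$ and $d$. It has *resolution* $\nu\in(0,1]$ if

$$\mathbb E\,\|p(\cdot\mid Z+h)-p(\cdot\mid Z)\|_1\le\|h\|/\nu\quad\text{for all }h,\qquad Z\sim N(0,I_k).\tag{2}$$

This allows jumps. Adding covariate noise of size $\nu$ enforces (2) for any channel. Only our upper bounds use it.

The error of a frame $\hat W$ is the $k\times k$ matrix

$$\mathrm{Err}(\hat W)=W^\top\Pi W,\qquad \Pi=I-\hat W\hat W^\top .$$

Thus $a^\top\mathrm{Err}(\hat W)a$ is the squared distance from $Wa$ to the span of $\hat W$. A *$\rho$-warm start* is a frame $H\in\mathbb R^{d\times k}$, independent of the samples, with $\operatorname{tr}\mathrm{Err}(H)\le\rho$.

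**Definition.** For $0\preceq\Sigma\preceq I$, draw $\hat Z\sim N(0,I-\Sigma)$ and $U\sim N(0,I_k)$ independently, and then draw $Y\sim p(\cdot\mid\hat Z+\Sigma^{1/2}U)$. Set

$$\lambda(\Sigma)=\mathbb E\,\big\|\mathbb E[U\mid Y,\hat Z]\big\|^2 .$$

We call $\Sigma$ an *$\varepsilon$-trap* if $\lambda(\Sigma)\le\varepsilon$. The largest trap in direction $a$ has size

$$R_a(\varepsilon,\rho)=\sup\{a^\top\Sigma a:\ \lambda(\Sigma)\le\varepsilon,\ \operatorname{tr}\Sigma\le\rho\}.$$

### 2.2 Heteroscedastic regression and its oracle rate

In model (1), let $F$ be a frame and put $k=r+1$, $t=F^\top x$ and $K_s=\{t:\sigma(t)\le s\}$.

**Assumption 1.** The link takes values in $[1/B,B]$, and every $K_s$ is convex and symmetric about the origin. The link is also *nondegenerate*: for some level $s_0$,

$$\kappa^{-1}\mathbb B\subseteq K_{s_0}\quad\text{and}\quad K_{(1+1/\kappa)s_0}\subseteq\kappa\mathbb B .$$

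The learner knows only $r$, $B\ge2$ and $\kappa\ge1$. When $r=1$, any fixed link that is nondecreasing in $|t|$ and not almost everywhere constant is nondegenerate for some $\kappa$.

Let $\sigma_{[p]}=\min\{s:\gamma(K_s)\ge p\}$, and define

$$\mathbf I(p)=\mathbb E\frac{xx^\top}{\max(\sigma(t),\sigma_{[p]})^2},\qquad \mathsf{CR}(n)=\frac1n\operatorname{tr}\mathbf I(d/n)^{-1}.$$

This is the Cramér–Rao bound after the quietest $d/n$ fraction of the noise levels has been raised to a common value. For $\sigma(t)=\|t\|^\alpha$ with $\alpha>0$, integration in polar coordinates gives, up to logarithms,

$$\mathsf{CR}(n)\asymp\Big(\frac dn\Big)^{\max(1,\,2\alpha/r)}+\frac1n\Big(\frac dn\Big)^{\max(0,\,(2\alpha-2)/r-1)}.$$

At $r=\alpha=1$ this is the rate of Baby et al. These links fit Assumption 1 with $B$ a large power of $n$. We add $N(0,B^{-2})$ noise to the labels and cap the link at $B$. With overwhelming probability the cap affects no sample.

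## 3 Estimating with Partial Information

### 3.1 Improving a frame when the channel is known

A *test* is a function $g(y,\xi)\in[-1,1]$. At a frame $\hat W$ we evaluate it with $\xi=\hat W^\top x$, and put

$$\psi_g=\mathbb E[g\,\Pi x],\qquad \mathsf v_g=\mathbb Eg^2+\varepsilon .$$

The test is *$\varepsilon$-informative* if $\|\psi_g\|^2\ge\varepsilon\mathsf v_g$. About $d/\varepsilon$ samples then suffice to estimate the direction of $\psi_g$. The next lemma says that this direction is part of the current error.

**Lemma 2.** *Under (2), every test satisfies $\psi_g=\Pi Wa$ for some $a$ with $\|a\|\le1/\nu$.*

**Lemma 3.** *A channel of resolution $\nu$ has a dictionary of at most $(\nu\varepsilon)^{-C}$ tests with the following property. Whenever $\lambda(\mathrm{Err}(\hat W))>\varepsilon$, some test is $c\varepsilon/\sqrt{\log(1/\varepsilon)}$-informative at $\hat W$.*

These tests are clipped ratios of $k$-dimensional Gaussian integrals of $p$. By a *known* channel we mean one for which such integrals can be evaluated.

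### 3.2 Locating quiet samples when the link is unknown

Let $\mathcal G_{\rm het}$ consist of the functions

$$e^{-\|A\xi\|^2}\tanh\frac{y-\langle b,\xi\rangle}{s},\qquad \langle a,\xi\rangle\, e^{-\|A\xi\|^2}\exp\Big(-\frac{(y-\langle b,\xi\rangle)^2}{2s^2}\Big),$$

clipped to $[-1,1]$. The parameters $A\in\mathbb R^{r\times k}$, $a,b\in\mathbb R^k$ and $s\ge1/B$ range over a *polynomial grid*. This means a grid of range $(nB)^C$ and mesh $(nB)^{-C'}$, where $C$ and then $C'$ are chosen large. The dictionary does not depend on $\sigma$.

For model (1) we use the parameters

$$\ell=\log(ndB/\delta),\qquad M=C\sqrt\ell,\qquad \varepsilon=Cd\ell^3/n,\qquad p_*=C\ell^3\varepsilon,\tag{3}$$

with large constants chosen in this order.

**Theorem 4 (The search does not stop early).** *Let Assumption 1 hold and let $\|w\|\le2B$. Suppose that no test in $\mathcal G_{\rm het}$ is $\varepsilon$-informative at $\hat W$, and that $\Sigma_F=F^\top\Pi F$ satisfies $M^2\Sigma_F\preceq I/(128\kappa^2)$. Let $s_1$ be the supremum of $\sigma$ on $M\Sigma_F^{1/2}\mathbb B$. Then there is a level $s_2\ge s_1$ such that*

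$$\frac{\gamma(K_s)}{s^2}\le C\,\frac{\gamma(K_{s_2})}{s_2^2}\qquad\text{for all }s<s_1\text{ with }\gamma(K_s)\ge p_* .$$

The ratio $\gamma(K_s)/s^2$ measures the information that $K_s$ carries about $w$. Regions with $s\ge s_1$ contain the error ellipsoid, so they can be located using $\hat W$. The theorem says that the smaller regions are not needed.

## 4 Algorithm

Put $\tau=2^{-k-4}$, $\bar A=2^{k+4}/(\nu\varepsilon)$ and $\mathcal C=\{\Theta\in\mathbb R^{d\times k}:H^\top\Theta=0,\ \|\Theta\|_F^2\le2\rho\}$. A *node* is a pair $(\Theta,A)$. It represents the span of $H+\Theta$, together with an error ellipsoid described by an invertible $A\in\mathbb R^{k\times k}$.

**Algorithm 1 (SymbSearch).** The inputs are $H,\rho,\varepsilon,\nu$ and a dictionary $\mathcal G$. Start from the root $(0,I)$. At each depth $j=0,\dots,\lceil k\log_2\bar A\rceil$, draw $m$ fresh samples and process every node of that depth as follows.

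1. Let $\hat W$ be a frame spanning $H+\Theta$. Compute the empirical versions $\hat\psi_g,\hat{\mathsf v}_g$ for all $g\in\mathcal G$.
2. If $\|\hat\psi_g\|^2<\varepsilon\hat{\mathsf v}_g/4$ for all $g$, stop and output $\hat W$.
3. Otherwise pick a violating $g$. Set $J=I-(H+\Theta)H^\top$ and $v=J\hat\psi_g/\|J\hat\psi_g\|$.
4. For each $a$ in a $\tau$-net of the unit sphere of $\mathbb R^k$ and each $b$ in a $\tau$-net of the unit ball, create the child
$$A'=A\big(\tfrac12I+2^kaa^\top\big),\qquad \Theta'=\arg\min_{\Theta''\in\mathcal C}\big\|(\Theta''-\Theta-vb^\top A^{-1})A'\big\|_F .$$

**Proposition 5.** *Assume (2), and let $H$ be a $\rho$-warm start. Put $\ell=\log(d|\mathcal G|/(\nu\varepsilon\delta))$ and $m=C(d+\ell^2)/\varepsilon$. Algorithm 1 uses at most $Cd\ell^3/\varepsilon$ samples and time polynomial in $d,|\mathcal G|,1/\nu,1/\varepsilon,\ell$. With probability at least $1-\delta$, it outputs a frame with $\operatorname{tr}\mathrm{Err}(\hat W)\le8\rho$ at which no test in $\mathcal G$ is $\varepsilon$-informative.*

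**Algorithm 2 (Unknown link).** Use the parameters (3), and give each step its own quarter of the data.

1. Compute the least absolute deviations fit $w_0$.
2. For each dyadic $s\in[1/B,2B]$, let $H_s$ hold the top $r$ eigenvectors of the empirical mean of $e^{-(y-\langle w_0,x\rangle)^2/2s^2}(I-xx^\top)$. Pick a unit vector $u_s\perp H_s$.
3. For each $s$, run Algorithm 1 from $[H_s,u_s]$ on the labels $y+\langle Bu_s-w_0,x\rangle$. Use $\mathcal G_{\rm het}$, $\rho=(32\kappa M)^{-2}$ and $\nu=c/B^2$.
4. For each frame returned, form all weight functions $\sum_{j=0}^r b_j^{-2}\mathbf 1\{\|A_j\xi\|\le1\}$, with $A_j\in\mathbb R^{r\times k}$ and $b_j\ge1/B$ on a polynomial grid. For each weight function, compute weighted least squares fits $\hat w_0,\dots,\hat w_{C\ell}$ on disjoint equal batches. Discard it if a Gram matrix is singular. Output $\hat w_0$ for the weights that minimize $\max_j\|\hat w_j-\hat w_0\|$.

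## 5 Main Results

The first result concerns model (1). It needs no warm start.

**Theorem 6 (Oracle rate for an unknown link).** *Let Assumption 1 hold, and let $\ell=\log(ndB/\delta)$.*

*(a) If $n\ge Cd\ell^6$, then Algorithm 2 runs in time $(nB)^C$. For every $w$, with probability at least $1-\delta$,*
$$\|\hat w-w\|^2\le\mathsf{CR}\big(n/(C\ell^6)\big).$$

*(b) For $n\ge d$, every estimator, even one that knows $F$ and $\sigma$, has $\sup_w\mathbb E\|\hat w-w\|^2\ge c\,\mathsf{CR}(8n)$.*

For general channels, Lemma 3 and Proposition 5 immediately give the following.

**Theorem 7 (SymbSearch reaches a trap).** *Take a known channel of resolution $\nu$ and a $\rho$-warm start, and let $n\ge C(d/\varepsilon)\log^4(d/(\nu\varepsilon\delta))$. In time polynomial in $n$ and $1/\nu$, and with probability at least $1-\delta$, Algorithm 1 outputs a frame whose error is an $\varepsilon$-trap. In particular,*
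$$a^\top\mathrm{Err}(\hat W)\,a\le R_a(\varepsilon,8\rho)\qquad\text{for all }a\in\mathbb R^k .$$

For the converse we give the estimator a hint. In the *hinted problem at $\Sigma$*, a frame $H$ is known and

$$W=H(I-\Sigma)^{1/2}+V\Sigma^{1/2},$$

where $V$ is a uniformly random frame orthogonal to $H$. The hint alone estimates $Wa$ with squared error $a^\top\Sigma a$.

An estimator has *degree $D$* if, for each value of $(y_i,H^\top x_i)_{i\le n}$, it is a polynomial of degree at most $D$ in each vector $(I-HH^\top)x_i$. Its dependence on the labels and on the hinted indices is unrestricted.

**Theorem 8 (Traps are barriers).** *The following hold for every channel and every $a\in\mathbb R^k$.*

*(a) Let $\Sigma$ be an $\varepsilon$-trap and let $D\ge1$ satisfy $D^2\log(1/\varepsilon)\|\Sigma\|\le c$. In the hinted problem at $\Sigma_1=4D\Sigma$, every estimator $\hat v$ of degree $D$ satisfies*
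$$\mathbb E\|\hat v-Wa\|^2\ge\Big(1-C\,\frac nd\,D^{2k+3}\,\varepsilon\log^2\frac1\varepsilon\Big)\,a^\top\Sigma_1a .$$

*(b) In the hinted problem at any $\Sigma$, every estimator satisfies*
$$\mathbb E\|\hat v-Wa\|^2\ge\Big(1-\frac n{d-k}\int_0^1\lambda(s\Sigma)\frac{ds}s\Big)\,a^\top\Sigma a .$$

In the hinted problem, the output of Theorem 7 yields an estimate of $Wa$ with squared error at most $4a^\top\mathrm{Err}(\hat W)a$ (Appendix A.3). So Theorems 7 and 8(a) concern the same loss. Let $D$, $1/\rho$ and $\log(1/\nu)$ be polylogarithmic, with $\rho\le c/(D\log(1/\varepsilon))$. Both bounds are then of order $R_a(d/n,\rho)$, up to polylogarithmic changes in its two arguments.

Part (b) gives a condition under which computation is free. If $\lambda(s\Sigma)\le Cs^c\lambda(\Sigma)$ for $s\le1$, the barrier applies to all estimators. The next example behaves differently.

**Corollary 9 (A gap for a degenerate link).** *Let $r=1$, and let $w$ and $F$ be orthonormal. Fix $\alpha\in(3/4,1)$. Let $\sigma(t)=\sigma_0$ for $|t|\le(d/n)^\alpha$ and $\sigma(t)=1$ otherwise, where $0<\sigma_0\le d/n$. Let $n/d\to\infty$ and $D=(n/d)^{o(1)}$. There is a hinted problem in which every degree-$D$ estimator of $w$ has mean squared error at least $(d/n)^{1+o(1)}$, uniformly in $\sigma_0$. In contrast, $\mathsf{CR}(n)\to0$ as $\sigma_0\to0$.*

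## 6 Key Ideas behind Proofs

### 6.1 The search: Proposition 5

A large empirical correlation reveals one direction of the error. We do not know which combination of the $k$ indices it belongs to, or with what coefficient. Both need to be guessed only to constant accuracy relative to the current ellipsoid. The search tree therefore has constant branching and logarithmic depth. We never need to identify the correct branch, because every node at which all tests are silent is acceptable.

### 6.2 Unknown links: Theorem 4

Take $r=1$. Suppose the noise has level about $s_2$ on a slab of mass $v$, and increases outside it. Regression inside the slab finds $w$ to accuracy $s_2\sqrt{\varepsilon/v}$. The edge of the slab then locates $F$ to accuracy $\sqrt{\varepsilon v}$.

Now suppose that a thinner slab, of mass $p\gg\varepsilon$ and noise level $s$, is more valuable. This means $s\ll s_2\sqrt{p/v}$. Keep the samples whose estimated index is at most $\sqrt{\varepsilon v}$ and whose residual is at most $s_2\sqrt{p/v}$. Most of the thin slab survives. The other survivors have mass about

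$$\sqrt{\varepsilon v}\cdot\sqrt{p/v}=\sqrt{\varepsilon p}\ll p .$$

So the thin slab dominates the selected samples and can be used to improve $F$. The first factor comes from the estimate of $F$ and the second from the estimate of $w$. This product is where the two estimates help each other.

### 6.3 Lower bound: Theorem 8

At a trap, the smoothed likelihood of most labels is nearly flat on the scale that a degree-$D$ polynomial can probe. For those labels, the low moments of the hidden coordinates are nearly Gaussian. The remaining labels may carry infinite Fisher information, but there are far fewer than $d$ of them. We reveal their covariates, and differentiate the estimator along rotations that fix those covariates.

## 7 Conclusion and Discussion

The fast rate found by Baby et al. does not depend on knowing a formula for the noise. It persists for all nondegenerate even quasiconvex links, and the mutual refinement behind it reaches the low-degree limit in general multi-index models. We have not removed the logarithmic factors or treated non-Gaussian covariates. It also remains open to adapt to a completely unknown channel, and to base the general lower bound on a standard hardness assumption.

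## Appendix A. Analysis of SymbSearch

Bernstein's inequality, Dudley's bound, sub-Gaussian covariance estimation and the Davis–Kahan theorem are used in their standard forms (Vershynin, 2018).

Fix a frame $\hat W$ and put $\Sigma=\mathrm{Err}(\hat W)$. Write $\Pi W=V\Sigma^{1/2}$, where $V$ is a frame orthogonal to $\hat W$, and let $U=V^\top x$. Then

$$Z:=W^\top x=W^\top\hat W\xi+\Sigma^{1/2}U .$$

The part of $x$ orthogonal to $\hat W$ and $V$ is independent of $(y,\xi,U)$. Hence $\psi_g=V\,\mathbb E[gU]$.

### A.1 Proof of Lemma 2

Let $\bar g(z,\xi)$ be the mean of $g(y,\xi)$ under $p(\cdot\mid z)$. Differentiating a Gaussian shift of $U$ and using (2), we get for every $b$

$$\langle b,\mathbb E[gU]\rangle=\frac d{d\theta}\,\mathbb E\,\bar g(Z+\theta\Sigma^{1/2}b,\xi)\Big|_{\theta=0}\le\|\Sigma^{1/2}b\|/\nu .$$

By duality, $\mathbb E[gU]=\Sigma^{1/2}a$ with $\|a\|\le1/\nu$. So $\psi_g=\Pi Wa$. ∎

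### A.2 Proof of Lemma 3

For a $k\times k$ contraction $A$, let $\mathbb E_A$ refer to the law in which $y$ is generated from $Z_A=A\xi+(I-AA^\top)^{1/2}U$. The true law has $A=W^\top\hat W$. Put

$$m_{A,j}=\mathbb E_A[U_j\mid y,\xi],\qquad \Phi_{A,j}(g)=\mathbb E_A[2gU_j-g^2].$$

Among tests, $\Phi_{A,j}$ is maximized by $g_{A,j}$, the clipping of $m_{A,j}$ to $[-1,1]$. The maximum is at least $\mathbb E_A\min(m_{A,j}^2,|m_{A,j}|)$.

If $\lambda(\Sigma)>\varepsilon$, then $\mathbb E_Am_{A,j}^2>\varepsilon/k$ for some $j$. Jensen's inequality gives $\mathbb E_Ae^{m_{A,j}^2/4}\le\sqrt2$. So values beyond $b=C\sqrt{\log(1/\varepsilon)}$ contribute at most $\varepsilon/(2k)$ to this second moment. Therefore $\Phi_{A,j}(g_{A,j})\ge\varepsilon/(2kb)=:2\varepsilon_0$.

To discretize $A$, smooth $p$ in $z$ with $N(0,h^2I)$. The smoothed channel is $1/h$-Lipschitz in $L^1$. Both $Z_A$ and $Z_{A'}$ are standard Gaussian, so (2) gives

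$$\mathbb E\|p(\cdot\mid Z_A)-p(\cdot\mid Z_{A'})\|_1\le2\sqrt k\,h/\nu+C\|A-A'\|^{1/2}/h .$$

By Cauchy–Schwarz, $\sup_g|\Phi_{A,j}(g)-\Phi_{A',j}(g)|$ is at most $C$ times the square root of this bound. A net of contractions of mesh $(\nu\varepsilon)^C$ makes it at most $\varepsilon_0/2$.

Take the tests $g_{A',j}$ over this net as the dictionary. For the nearest $A'$, the test $g=g_{A',j}$ satisfies

$$\Phi_{A,j}(g)\ge\Phi_{A',j}(g_{A,j})-\varepsilon_0/2\ge\varepsilon_0 .$$

Hence $\|\psi_g\|\ge(\mathbb Eg^2+\varepsilon_0)/2$, and $g$ is $\varepsilon_0/4$-informative. ∎

### A.3 Proof of Proposition 5

The tree has constant branching and depth $O(\log(1/(\nu\varepsilon)))$. It therefore has at most $(\nu\varepsilon)^{-C}$ nodes, which gives the sample and time bounds.

**Concentration.** Each node is independent of the batch used to process it. We claim that, for a given node and test, with probability at least $1-e^{-C\ell}$,

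$$\mathsf v_g/2\le\hat{\mathsf v}_g\le2\mathsf v_g,\qquad \|\hat\psi_g-\psi_g\|\le\frac\tau6\sqrt{\varepsilon\mathsf v_g}.\tag{4}$$

The first bound is Bernstein's inequality. For the second, the part of $\hat\psi_g$ orthogonal to $V$ is conditionally Gaussian, with squared norm at most $C(d+\ell)\hat{\mathsf v}_g/m$. For the part along $V$, truncate $U$ at $C\sqrt\ell$, which causes negligible bias. Bernstein's inequality bounds the deviation by $C(\ell\sqrt{\mathsf v_g/m}+\ell^{3/2}/m)$. Since $\mathsf v_g\ge\varepsilon$, our choice of $m$ gives (4).

By a union bound we may assume (4) for all nodes and tests. An informative test then violates the stopping rule, so no test is informative at the output.

**Coordinates.** Write $W=(H+\Theta^*)A_0$ with $A_0=H^\top W$. Then $\|\Theta^*\|_F^2\le\rho/(1-\rho)$, so $\Theta^*\in\mathcal C$. At any node,

$$J\Pi=J,\qquad \Pi J=\Pi,\qquad \|J\|\le2,\qquad JW=(\Theta^*-\Theta)A_0 .$$

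In particular $\operatorname{tr}\mathrm{Err}(\hat W)\le\|JW\|_F^2\le8\rho$. If $A_0$ is known, then $(H+\Theta)A_0a$ estimates $Wa$ with error $\|J\Pi Wa\|\le2\|\Pi Wa\|$, as stated in Section 5.

**Termination.** Call a node *valid* if $\Xi=(\Theta^*-\Theta)A$ has $\|\Xi\|_F\le1$ and $\|A\|\le\bar A$. The root is valid. We show that a valid node at which the algorithm does not stop has a valid child.

For the chosen test, (4) gives $\|\hat\psi_g-\psi_g\|\le\tau\|\hat\psi_g\|/2$. Also $\|J\hat\psi_g\|\ge\|\hat\psi_g\|\ge\varepsilon/2$. By Lemma 2 there is a vector $a'$ with

$$\|v-\Xi A^{-1}a'\|\le\tau,\qquad\|a'\|\le2/(\nu\varepsilon).$$

It follows that $\|A^{-1}a'\|\ge1/2$. The unit vector $a^*=A^{-1}a'/\|A^{-1}a'\|$ therefore satisfies

$$\|(I-vv^\top)\Xi a^*\|\le2\tau,\qquad\|Aa^*\|\le4/(\nu\varepsilon).$$

Take the child with $\|a-a^*\|\le\tau$ and $\|b-\Xi^\top v\|\le\tau$. Then $\|\Xi-vb^\top\|_F\le1+\tau$ and $\|(\Xi-vb^\top)a\|\le4\tau$. Hence

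$$\|(\Theta^*-\Theta-vb^\top A^{-1})A'\|_F\le\tfrac12(1+\tau)+2^{k+2}\tau\le1 .$$

Projection onto the convex set $\mathcal C$ does not increase this distance to $\Theta^*$. Moreover,

$$\|A'\|\le\bar A/2+2^k\big(\tau\bar A+4/(\nu\varepsilon)\big)\le\bar A .$$

So the child is valid. Each step at least doubles $\det A$, and a valid node has $\det A\le\bar A^k$. The algorithm must therefore stop within the allotted depth. ∎

## Appendix B. Heteroscedastic Regression with an Unknown Link

### B.1 Technical lemmas

Let $K\subseteq\mathbb R^r$ be symmetric and convex, with nonempty interior. John's theorem gives a matrix $Q_K$ with

$$Q_K^{1/2}\mathbb B\subseteq K\cap\mathbb B\subseteq2\sqrt r\,Q_K^{1/2}\mathbb B .$$

In particular, $K\subseteq K'$ implies $Q_K\preceq4rQ_{K'}$.

**Lemma 10.** *Let $N\sim N(0,I_r)$.*

*(a) We have $\gamma(K)\asymp|Q_K|$ and $cQ_K\preceq\mathbb E[NN^\top\mid N\in K]\preceq CQ_K$.*

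*(b) The matrix $\mathbb E[(I-NN^\top)\mathbf 1_K(N)]$ is positive semidefinite. If $c_1\mathbb B\subseteq K\subseteq C_1\mathbb B$, it is at least $cI$, with $c$ depending on $c_1,C_1,r$.*

*Proof.* (a) For the lower bounds, integrate over the inner ellipsoid. For the upper bounds, sum over unit shells, using $K\cap j\mathbb B\subseteq j(K\cap\mathbb B)$ for $j\ge1$.

(b) For a unit vector $u$, the function $f(a)=\mathbb P(N\in K\mid\langle u,N\rangle=a)$ is even. It is log-concave by Prékopa's theorem, so it is nonincreasing in $|a|$. The quadratic form at $u$ equals $\frac12\mathbb E[(a'^2-a^2)(f(a)-f(a'))]$ for independent standard Gaussians $a,a'$, and the integrand is nonnegative. Under the extra assumption, $f\ge c$ near $0$ and $f=0$ beyond $C_1$. ∎

For $s>0$ and $T\succ0$, define

$$h_s(t)=\frac s{\sqrt{s^2+\sigma(t)^2}},\qquad \beta=\mathbb E\,h_s(T^{1/2}N),\qquad \Gamma=\mathbb E[(I-NN^\top)\,h_s(T^{1/2}N)].$$

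The function $h_s$ is a mixture of the indicators $\mathbf 1_{K_u}$. For $u\in[s/2,s]$ and $\theta\le1$, the levels in $[u,(1+\theta)u]$ have total weight at least $c\theta$. Lemma 10(b) thus gives $\Gamma\succeq0$. For such $u$ and $\theta$ it also gives

$$\Gamma\succeq c\theta I\quad\text{if}\quad cT^{1/2}\mathbb B\subseteq K_u\subseteq K_{(1+\theta)u}\subseteq CT^{1/2}\mathbb B .\tag{5}$$

A Gaussian integral shows that, for any $\mu\in\mathbb R$,

$$0\le h_s(t)-\mathbb E_\eta\, e^{-(\mu+\sigma(t)\eta)^2/2s^2}\le h_s(t)\,\mu^2/(2s^2).\tag{6}$$

### B.2 Proof of Theorem 4

Put $\hat t=F^\top(I-\Pi)x$ and $\Delta=\|\Pi w\|$. Then

$$t=\hat t+\Sigma_F^{1/2}U,\qquad \bar y:=y-\langle(I-\Pi)w,x\rangle=\Delta U_0+\sigma(t)\eta .$$

Here $U\sim N(0,I_r)$ and $U_0\sim N(0,1)$ are linear functions of $\Pi x$. They may be correlated, and they are independent of $\hat t$.

**Windows.** A *window* is a matrix $Q$ with $\Sigma_F\preceq Q\preceq I/4$ and $|Q|\ge\varepsilon$. Given a window, set

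$$G=Q^{-1/2}\hat t,\qquad \omega=\exp\Big(-\tfrac12\hat t^\top\big(Q^{-1}-(I-\Sigma_F)^{-1}\big)\hat t\Big)\le e^{-\|G\|^2/3}.$$

For any $X$ we have $\mathbb E[\omega X]=|Q|\,|I-\Sigma_F|^{-1}\tilde{\mathbb E}X$. Under $\tilde{\mathbb E}$, the vector $G$ is standard Gaussian and the conditional law given $\hat t$ is unchanged. With $T=Q+\Sigma_F$, the vector $N=T^{-1/2}t$ is also standard Gaussian under $\tilde{\mathbb E}$.

We use the tests $\omega\tanh(\bar y/s)$ and $G_j\,\omega\,e^{-\bar y^2/2s^2}$. Their parameters are polynomially bounded, so each is within $\varepsilon^2$ in $L^2$ of a member of $\mathcal G_{\rm het}$. Each therefore satisfies

$$\max\big(\|\mathbb E[gU]\|,\ |\mathbb E[gU_0]|\big)\le2\sqrt{\varepsilon(\mathbb Eg^2+\varepsilon)} .\tag{7}$$

*The first test.* The mean $\mathbb E_\eta\tanh((\mu+\sigma\eta)/s)$ has the sign of $\mu$. When $\sigma\le s$, its absolute value is at least $c\min(1,|\mu|/s)$. So if $Q^{1/2}\mathbb B\subseteq K_s$, then $\mathbb E[gU_0]\ge c|Q|\min(1,\Delta/s)$. Also $\mathbb Eg^2\le C|Q|$. By (7),

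$$\Delta^2\le C\varepsilon s^2/|Q|\qquad\text{if }Q^{1/2}\mathbb B\subseteq K_s\text{ and }|Q|\ge C\varepsilon .\tag{8}$$

*The second test.* Gaussian conditioning gives

$$\tilde{\mathbb E}[UG^\top\mid N]=\Sigma_F^{1/2}T^{-1/2}(NN^\top-I)\,T^{-1/2}Q^{1/2}.$$

The singular values of $T^{-1/2}Q^{1/2}$ lie in $[2^{-1/2},1]$. By (6), replacing $e^{-\bar y^2/2s^2}$ by $h_s(t)$ in $\tilde{\mathbb E}[UG^\top e^{-\bar y^2/2s^2}]$ costs at most

$$C(\Delta/s)^2\,\tilde{\mathbb E}[(1+\|N\|^4)h_s(t)]\le C\beta\Delta^2/s^2 .$$

The last step is Chebyshev's association inequality in the radial variable, since $h_s$ is nonincreasing along rays. Also $\mathbb Eg^2\le C|Q|\beta$. By (7),

$$\|\Sigma_F^{1/2}T^{-1/2}\Gamma\|\le C\Big(\frac{\beta\Delta^2}{s^2}+\sqrt{\frac{\varepsilon\beta}{|Q|}}+\frac\varepsilon{|Q|}\Big).\tag{9}$$

**Step 1: both estimates are accurate.** We may assume that some $s<s_1$ has $\gamma(K_s)\ge p_*$. The bound on $\Sigma_F$ gives $s_1\le s_0$.

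Divide $[s_1,(1+1/\kappa)s_1]$ into $\lceil2\ell\rceil$ intervals of equal ratio $1+\theta$, so that $\theta\ge c/\ell$. At these levels the sublevel sets lie in $\kappa\mathbb B$ and have Gaussian measure in $[1/n,1]$. So the measure at most doubles across one of the intervals, say $[s_2,(1+\theta)s_2]$.

Put $Q_2=Q_{K_{s_2}}/4$ and $v=|Q_2|\asymp\gamma(K_{s_2})$. The John matrices at the two endpoints are ordered up to a constant and have comparable determinants. They are therefore comparable, and

$$Q_2^{1/2}\mathbb B\subseteq K_{s_2}\subseteq K_{(1+\theta)s_2}\subseteq CQ_2^{1/2}\mathbb B .$$

Since $M\Sigma_F^{1/2}\mathbb B\subseteq K_{s_2}$, we have $M^2\Sigma_F\preceq CQ_2$. Thus $Q_2$ is a window. Applying (8), and then (5) and (9), at level $s_2$ yields

$$\Delta^2\le C\varepsilon s_2^2/v,\qquad \Sigma_F\preceq C\ell^2(\varepsilon/v)\,Q_2 .\tag{10}$$

**Step 2: a window around a smaller region.** Fix $s<s_1$ with $p=\gamma(K_s)\ge p_*$. If $s\ge s_1/2$, the conclusion is immediate because $s_2\le2s_1$. Assume $s<s_1/2$.

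Some point of $M\Sigma_F^{1/2}\mathbb B$ lies outside the convex set $K_{s_1/2}$. A separating hyperplane gives a vector $u$ with

$$M\|\Sigma_F^{1/2}u\|=1,\qquad |\langle u,t\rangle|\le1\ \text{ on }K_{s_1/2}.$$

Use the window $Q=16M^2\Sigma_F+Q_{K_s}/8$. It satisfies $16\le u^\top Tu\le18$ and $Q\preceq CQ_2$. By (10), $u^\top Qu\le C\ell^3(\varepsilon/v)\,u^\top Q_2u$. So all eigenvalues of $Q_2^{-1/2}QQ_2^{-1/2}$ are at most $C$, and one is at most $C\ell^3\varepsilon/v$. Hence

$$|Q|^2\le C\ell^3\varepsilon v .\tag{11}$$

Define $\beta$ and $\Gamma$ for this window at the level $\bar s$, where $\bar s^2=\max(s^2,C_2M\Delta^2)$ and $C_2$ is large. The ellipsoid $Q_{K_s}^{1/2}\mathbb B$ lies in both $K_s$ and $3T^{1/2}\mathbb B$. Therefore

$$\beta\ge cp/|Q| .\tag{12}$$

**Step 3: a valuable region would be detected.** We claim that $\bar s>\beta s_1/32$. Suppose not, and let $e=T^{1/2}u/\|T^{1/2}u\|$.

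When $t\in K_{s_1/2}$ we have $|\langle e,N\rangle|\le1/4$. Otherwise $h_{\bar s}(t)\le\beta/16$. So the matrix $\Psi=\tilde{\mathbb E}[NN^\top h_{\bar s}(t)]=\beta I-\Gamma$ satisfies $e^\top\Psi e\le\beta/8$. Since $0\preceq\Psi\preceq\beta I$, we get $\|\Psi e\|\le\beta/\sqrt8$.

The matrix $\Sigma_F^{1/2}T^{-1/2}$ has norm at most $1/(4M)$, and it maps $e$ to a vector of length at least $1/(\sqrt{18}M)$. Consequently

$$\|\Sigma_F^{1/2}T^{-1/2}\Gamma e\|\ge\frac\beta M\Big(\frac1{\sqrt{18}}-\frac1{4\sqrt8}\Big)\ge\frac\beta{7M}.$$

For large $C_2$, the first term on the right of (9) is less than half of this. The other two terms then force $\beta|Q|\le CM^2\varepsilon$. This contradicts (12) and $p\ge p_*$, which proves the claim.

Combining the claim with (11) and (12),

$$\bar s^2\ge\frac{c\,s_2^2p^2}{\ell^3\varepsilon v}\ge\frac{p\,s_2^2}v .$$

By (10), $C_2M\Delta^2<ps_2^2/v$. So $\bar s=s$, and $p/s^2\le v/s_2^2$. ∎

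### B.3 Proof of Theorem 6(a)

Each concentration event below fails with probability at most $e^{-C\ell}$, and we take a union bound.

**Warm start.** Let $\zeta=c\sqrt\rho$. We have $\mathbb E|\sigma\eta-\mu|-\mathbb E|\sigma\eta|\ge c\min(\mu^2/\sigma,|\mu|)$, and $\sigma(t)\le s_0$ with constant probability. So the excess absolute loss is at least $c\zeta^2s_0$ on the sphere of radius $\zeta s_0$ around $w$. The loss has sub-Gaussian increments, so Dudley's bound limits the empirical deviation on that sphere to $C\zeta s_0\sqrt{(d+\ell)/n}$. By convexity, $\|w_0-w\|\le\zeta s_0$.

Consider the dyadic $s\in[s_0,2s_0)$. By (6) and covariance estimation, the matrix in Step 2 of the algorithm is within $C\zeta$ of $F\Gamma F^\top$, where $\Gamma$ is computed with $T=I$. By (5), $\Gamma\succeq cI$. Davis–Kahan then puts the span of $H_s$ within $C\zeta$ of that of $F$.

The shifted regressor $w'=w-w_0+Bu_s$ satisfies $\|w'/B-u_s\|\le\zeta$. So $[H_s,u_s]$ is a $\rho$-warm start for the span of $F$ and $w'$.

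**Resolution.** We use the bound

$$\|N(\mu,\sigma^2)-N(\mu',\sigma'^2)\|_1\le|\mu-\mu'|/\sigma+|\log(\sigma/\sigma')| .$$

A convex set meets each line in an interval, so $\gamma(K_u\triangle(K_u-h))\le\|h\|$. Integrating over $\log u$ gives $\mathbb E|\log\sigma(t+h)-\log\sigma(t)|\le2\|h\|\log B$. Thus (2) holds with $\nu=c/B^2$. By Proposition 5, this run returns a frame to which Theorem 4 applies.

**Choosing $r+1$ levels.** In coordinates adapted to $F$, put

$$\mathbf M_s=s^{-2}\gamma(K_s)\operatorname{diag}(Q_{K_s},I_{d-r}).$$

By Lemma 10(a), $\mathbf I(p_*)\preceq C\sum_s\mathbf M_s$, where the sum is over the $O(\ell)$ levels $s=2^j\sigma_{[p_*]}\le2B$ with $j\ge0$. By Theorem 4, $\mathbf M_s\preceq C\mathbf M_{s_2}$ whenever $s<s_1$. So we may replace each such level by $s_2$.

Write the upper block of each $\mathbf M_s$ as a sum of $r$ matrices $zz^\top$. Among all these vectors $z$, choose $r$ with the largest absolute determinant. By Cramer's rule, every other one is a combination of them with coefficients in $[-1,1]$. Keep the levels of the chosen vectors, and also the level with the largest lower block. This gives $b_0,\dots,b_r\ge\max(s_1,\sigma_{[p_*]})$ with

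$$\mathbf I(p_*)\preceq C\ell\sum_{j=0}^r\mathbf M_{b_j}.\tag{13}$$

**A good weight function.** Put $Q^{(j)}=Q_{K_{b_j}}$. Choose the grid matrix $A_j$ so that $A_j\xi$ approximates $2(Q^{(j)})^{-1/2}\hat t$, and round $b_j$ up to the grid in the weights. All samples satisfy $\|\xi\|,\|U\|\le M/4$. For each sample, therefore,

$$\hat t\in\tfrac14(Q^{(j)})^{1/2}\mathbb B\ \Longrightarrow\ \|A_j\xi\|\le1\ \Longrightarrow\ \hat t\in\tfrac34K_{b_j}\ \Longrightarrow\ t\in K_{b_j}.$$

The last implication uses $b_j\ge s_1$. So each sample's weight times its noise variance is at most $r+1$. Given the covariates, the weighted least squares error is a centered Gaussian whose covariance is at most $r+1$ times the inverse weighted Gram matrix.

Use the coordinates $(\hat t,x^\perp)$, where $x^\perp$ is the component of $x$ orthogonal to $(I-\Pi)F$. This changes lengths by a factor of at most $2$. A batch has $m\asymp n/\ell$ samples, and at least $cm\gamma(K_{b_j})\ge C(d+\ell)$ of them satisfy the first condition above. For those samples, $((Q^{(j)})^{-1/2}\hat t,x^\perp)$ is sub-Gaussian with second moment at least $cI$.

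Covariance estimation now shows that the Gram matrix is at least $cm\sum_j\mathbf M_{b_j}$. By (13) and a Gaussian tail bound, every fit with these weights has squared error at most

$$C\ell^3\,n^{-1}\operatorname{tr}\mathbf I(p_*)^{-1}.\tag{14}$$

**Selection.** For any candidate weights, the errors $e_j=\hat w_j-w$ are independent and symmetric given the covariates. Given $e_0$, each other $e_j$ has $\langle e_j,e_0\rangle\le0$ with probability at least $1/2$. In that case $\|e_j-e_0\|\ge\|e_0\|$.

There are $(nB)^C$ candidates. So with high probability $\|e_0\|\le\max_j\|\hat w_j-\hat w_0\|$ for all of them. The output then has squared error at most four times (14). This is at most $\mathsf{CR}(d/p_*)$, and $d/p_*=n/(C\ell^6)$. ∎

### B.4 Proof of Theorem 6(b)

Let $\mathbf G=\sum_ix_ix_i^\top/\sigma(t_i)^2$. Gaussian priors of growing variance show that the minimax risk is at least $\mathbb E\operatorname{tr}\mathbf G^{-1}$.

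Put $p=d/(8n)$ and write $\mathbf I(p)=\operatorname{diag}(I_1,i_0I_{d-r})$. Call a sample *quiet* if $t_i$ lies in $K^-=\{\sigma<\sigma_{[p]}\}$, a set of measure at most $p$. By Markov's inequality, the event $\mathcal A$ that at most $d/4$ samples are quiet has probability at least $1/2$.

Condition on which samples are quiet and on their covariates, and write $\mathbb E'$ for the conditional expectation. Let $A$ have independent columns, all orthogonal to the quiet covariates. We have $\mathbf G^{-1}\succeq A(A^\top\mathbf GA)^{-1}A^\top$, so convexity of the matrix inverse gives

$$\mathbb E'\mathbf G^{-1}\succeq A\big(2nA^\top\mathbf I(p)A\big)^{-1}A^\top .\tag{15}$$

First let $A$ be a frame for the orthogonal complement of $F$ and the quiet covariates. On $\mathcal A$, (15) gives a trace of at least $d/(4ni_0)$.

Next let $A=F-X(X^\top X)^{-1}S$, where $X$ has columns $(I-FF^\top)x_i$ and $S$ has rows $t_i^\top$, over the quiet samples. Then $A^\top A\succeq I$ and

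$$A^\top\mathbf I(p)A=I_1+i_0S^\top(X^\top X)^{-1}S .$$

A standard Gaussian $a\times b$ matrix $X$ has $\mathbb E(X^\top X)^{-1}=I/(a-b-1)$. So, given $\mathcal A$, the second term has mean at most $Ci_0Q_{K^-}$. It vanishes if $K^-$ is a null set.

The function $\max(\sigma,\sigma_{[p]})^{-2}$ is a mixture of indicators of symmetric convex sets containing $K^-$. Lemma 10(a) therefore gives $i_0Q_{K^-}\preceq CI_1$. By (15) and convexity once more, $\mathbb E\operatorname{tr}\mathbf G^{-1}\ge(c/n)\operatorname{tr}I_1^{-1}$. Averaging the two lower bounds proves the claim. ∎

## Appendix C. Proof of the Lower Bound

In the hinted problem, put $L_i=(y_i,H^\top x_i)$ and $U_i=V^\top x_i$. From now on $x_i$ denotes only the component in $H^\perp$. Then $x_i=VU_i+g_i$, where $g_i$ is an independent standard Gaussian vector orthogonal to $H$ and $V$. The law of $(U_i,L_i)$ does not depend on $V$.

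### C.1 Most labels nearly match Gaussian moments

In this subsection, norms of polynomials on $\mathbb R^k$ are taken in $L^2(\gamma)$. Define

$$\beta(L)=\sup\big\{\,|\mathbb E[f(U)g(U)\mid L]-\mathbb E[f(U)g(U)]|\ :\ \deg f,\deg g\le D,\ \|f\|=\|g\|=1\big\}.$$

**Lemma 11.** *Under the hypotheses of Theorem 8(a), $\mathbb E\min(\beta^2,1)\le CD^{2k+2}\varepsilon\log(1/\varepsilon)$.*

*Proof.* Let $\phi$ be the conditional density of $U$ given $L$, relative to $\gamma$. Put $s=1/(4D)$ and

$$\mathcal P\phi(u)=\mathbb E\,\phi(\sqrt{1-s}\,u+\sqrt s\,G),\qquad G\sim N(0,I_k).$$

Then $\mathcal P=e^{-\tau\mathcal N}$ for some $\tau\le s$, where $\mathcal N$ multiplies each Hermite polynomial by its degree.

**Undoing the smoothing.** We have

$$\mathcal N(fg)=f\,\mathcal Ng+g\,\mathcal Nf-2\textstyle\sum_j\partial_jf\,\partial_jg .$$

For unit polynomials of degree at most $D$, both $\|\mathcal Nf\|$ and $\sum_j\|\partial_jf\|\|\partial_jg\|$ are at most $D$. So $\mathcal N(fg)$ is a combination of products of such polynomials, with total absolute coefficient at most $4D$. Summing the exponential series, $\mathcal P^{-1}(fg)$ is such a combination with total at most $e$.

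Each product is bounded pointwise by $\mathcal K=\sum_{|\alpha|\le D}\mathrm{He}_\alpha^2$, where $\mathrm{He}_\alpha$ are the orthonormal Hermite polynomials. Mehler's formula states that

$$\textstyle\sum_\alpha z^{|\alpha|}\mathrm{He}_\alpha(u)^2=(1-z^2)^{-k/2}e^{z\|u\|^2/(1+z)} .$$

Taking $z=D/(D+1)$ shows that the measure $\mathcal K\,d\gamma$ is at most $e(D+1)^k$ times the law of $u'\sim N(0,(2D+1)I)$. Since $\mathcal P$ is symmetric,

$$\int fg\,(\phi-1)\,d\gamma=\int\mathcal P^{-1}(fg)\,(\mathcal P\phi-1)\,d\gamma .$$

Put $S=\mathbb E_{u'}(\sqrt{\mathcal P\phi(u')}-1)^2$. We obtain $\beta\le CD^k(S+2\sqrt S)$, and hence $\min(\beta^2,1)\le CD^{2k}S$.

**Bounding $\mathbb ES$.** Let $p_\Sigma$ be the channel smoothed in $z$ with $N(0,\Sigma)$. Let $\hat Z_1\sim N(0,I-\Sigma_1)$ be the hinted part of the index, and put $\zeta(u)=\hat Z_1+\sqrt{4D-1}\,\Sigma^{1/2}u$. By Bayes' rule,

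$$\mathcal P\phi(u)=\frac{p_\Sigma(y\mid\zeta(u))}{\mathbb E_{u''}\,p_\Sigma(y\mid\zeta(u''))},\qquad u''\sim N(0,I).$$

The denominator is the conditional density of $y$ given $\hat Z_1$. By convexity of squared Hellinger distance,

$$\mathbb ES\le\mathbb E\,\Big\|\sqrt{p_\Sigma(\cdot\mid\zeta(u'))}-\sqrt{p_\Sigma(\cdot\mid\zeta(u''))}\Big\|_2^2 .$$

In the experiment defining $\lambda(\Sigma)$, let $m(y,z)=\mathbb E[U\mid Y=y,\hat Z=z]$ and $j(z)=\mathbb E[\|m\|^2\mid\hat Z=z]$. Then $j\le k$ and $\mathbb Ej(\hat Z)\le\varepsilon$. The score of $p_\Sigma(y\mid z)$ in direction $\Sigma^{1/2}h$ is $\langle h,m(y,z)\rangle$. Integrating along the segment $u_\theta=(1-\theta)u'+\theta u''$ gives

$$\mathbb ES\le D\int_0^1\mathbb E\big[\|u'-u''\|^2\,j(\zeta(u_\theta))\big]\,d\theta .$$

Put $q=\log(1/\varepsilon)$. If $0\le X\le k$ and $\mathbb EX\le C\varepsilon$, Hölder's inequality gives $\mathbb E[XX']\le C\varepsilon\|X'\|_{L^q}$ for any $X'$. We apply this twice.

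First, $\zeta(u_\theta)$ is a centered Gaussian whose covariance differs from that of $\hat Z$ by at most $8D^2\|\Sigma\|\le c/q$ in norm. A Gaussian integral shows that their density ratio has bounded $L^q$ norm. Hence $\mathbb Ej(\zeta(u_\theta))\le C\varepsilon$.

Second, $\|u'-u''\|^2$ has $L^q$ norm at most $CDq$. Therefore $\mathbb ES\le CD^2q\varepsilon$. ∎

### C.2 Proof of Theorem 8(a)

The unknown part of $Wa$ is $V\Sigma_1^{1/2}a$. So it is enough to consider estimators $\hat v\in H^\perp$ of $v=Vb$, where $b$ is a unit vector. We will show that

$$\mathbb E\langle\hat v,v\rangle\le\sqrt{\alpha\,\mathbb E\|\hat v\|^2},\qquad \alpha=C\frac ndD^{2k+3}\varepsilon\log^2\frac1\varepsilon .\tag{16}$$

This implies $\mathbb E\|\hat v-v\|^2\ge1-\alpha$.

Replace $\hat v$ by the average of $O^\top\hat v(Ox_1,\dots,Ox_n)$ over orthogonal maps $O$ of $H^\perp$. This preserves the degree and the left side of (16), and does not increase the right side. So we may assume that $\hat v$ is equivariant.

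**Revealing exceptional samples.** Let $\mathcal B=\{i:\beta(L_i)>1/2\}$. Condition on $V$, on all the $L_i$, and on $(x_i)_{i\in\mathcal B}$. Write $\mathbb E'$ for the conditional expectation. The remaining $x_i$ are still independent.

Let $P$ project onto the span of $(x_i)_{i\in\mathcal B}$, and put $v'=v-Pv$. Suppose $|\mathcal B|\le d/8$. Then $H^\perp$ contains at least $d/2$ orthonormal vectors that are orthogonal to $V$ and to that span. For one of them, $e$, the coordinate $f=\langle e,\hat v\rangle$ satisfies $\mathbb E'f^2\le(2/d)\,\mathbb E'\|\hat v\|^2$.

**Differentiating a rotation.** The skew matrix $ev'^\top-v'e^\top$ annihilates the revealed covariates. Differentiate the equivariance identity along it and take the $e$ coordinate:

$$\langle v',\hat v\rangle=\sum_{i\notin\mathcal B}\big(\langle v',x_i\rangle\,\partial_{i,e}-\langle e,x_i\rangle\,\partial_{i,v'}\big)f .$$

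Here $\partial_{i,u}$ is the derivative in $x_i$ along $u$. The coordinate $\langle e,x_i\rangle$ is standard Gaussian and independent of the rest of $x_i$. Integrating by parts in it, the $i$-th term has conditional mean

$$\mathbb E'\big[(\langle v',x_i\rangle-\partial_{i,v'})(\langle e,x_i\rangle f)\big].$$

A second integration by parts shows that the component of $v'$ orthogonal to $V$ contributes nothing. With $b'=V^\top v'$, the mean therefore equals $\mathbb E'q_i(U_i)$, where

$$f_i(u)=\mathbb E'[\langle e,x_i\rangle f\mid U_i=u],\qquad q_i(u)=(\langle b',u\rangle-\partial_{b'})f_i(u).$$

The polynomial $f_i$ has degree at most $D-1$. So $q_i$ has degree at most $D$ and Gaussian mean zero, and $\|q_i\|_{L^2(\gamma)}\le\sqrt D\,\|f_i\|_{L^2(\gamma)}$. Since $\beta(L_i)\le1/2$, we also have $\|f_i\|^2_{L^2(\gamma)}\le2\,\mathbb E'f_i(U_i)^2$. It follows that

$$|\mathbb E'q_i(U_i)|\le\beta(L_i)\sqrt{2D\,\mathbb E'f_i(U_i)^2}.$$

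The variables $\langle e,x_i\rangle f_i(U_i)$ are projections of $f$ onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_i\mathbb E'f_i(U_i)^2\le\mathbb E'f^2$. Therefore

$$\mathbb E'\langle v,\hat v\rangle\le\Big(\Big[\frac{4D}d\sum_{i\notin\mathcal B}\beta(L_i)^2\Big]^{1/2}+\|Pv\|\Big)\sqrt{\mathbb E'\|\hat v\|^2}.\tag{17}$$

**The cost of revealing.** Let $\pi=\mathbb P(\beta>1/2)$, so that $\pi\le4\,\mathbb E\min(\beta^2,1)$. The event $|\mathcal B|>d/8$ has probability at most $8n\pi/d$. On it we use (17) with the factor $1$ in place of the parenthesis.

On the complementary event, let $X$ and $G$ have columns $x_i$ and $g_i$ for $i\in\mathcal B$, and let $z=(\langle b,U_i\rangle)_{i\in\mathcal B}$. Since $X^\top X\succeq G^\top G$,

$$\|Pv\|^2=z^\top(X^\top X)^{-1}z\le z^\top(G^\top G)^{-1}z .$$

Given $\mathcal B$, the matrix $G$ is independent of $z$, and $\mathbb E(G^\top G)^{-1}\preceq(2/d)I$. Hence

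$$\mathbb E\big[\|Pv\|^2;\ |\mathcal B|\le d/8\big]\le\frac{2n}d\,\mathbb E\big[\langle b,U\rangle^2;\ \beta>1/2\big]\le C\frac nd\,\pi\log\frac e\pi .$$

Take expectations in (17), and apply Cauchy–Schwarz and Lemma 11. This proves (16). ∎

### C.3 Proof of Theorem 8(b)

Compare the law of a sample with the law under which $x_i$ is standard Gaussian and independent of $L_i$. This bounds the mutual information between $V$ and the data by $n\,\mathbb E\int\phi\log\phi\,d\gamma$, where $\phi$ is again the conditional density of $U$ given $L$.

Write $\mathcal P_s$ for the smoothing operator of Lemma 11 with parameter $s$. De Bruijn's identity (Bakry et al., 2014) states that

$$\int\phi\log\phi\,d\gamma=\int_0^1\frac{ds}{2(1-s)}\int\frac{\|\nabla\mathcal P_s\phi\|^2}{\mathcal P_s\phi}\,d\gamma .$$

By the score formula used in Lemma 11, the inner integral has mean $\frac{1-s}s\lambda(s\Sigma)$. So the mutual information is at most $\frac n2\int_0^1\lambda(s\Sigma)\,ds/s$.

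The vector $v=Vb$ is uniform on a sphere, so $\mathbb Ee^{\langle u,v\rangle}\le e^{\|u\|^2/2(d-k)}$ for all $u$. By the variational formula for relative entropy, $\mathbb E\|\mathbb E[v\mid\text{data}]\|^2$ is at most $2/(d-k)$ times the mutual information. The Bayes risk for $v$ is one minus this quantity. ∎

### C.4 Proof of Corollary 9

Put $p=(d/n)^\alpha$, $W=[w,F]$ and $\Sigma=\operatorname{diag}(a^2,b^2)$, with $\sigma_0\le a\le1/2$ and $2p\le b\le1/2$. Let $\varphi_v$ be the $N(0,v)$ density, and let $\pi(z)=\mathbb P(|z+bU_2|\le p)$, which is at most $1/2$.

Given $\hat Z_2=z$, the residual $Y-\hat Z_1$ has density

$$q=(1-\pi(z))\,\varphi_{1+a^2}+\pi(z)\,\varphi_{\sigma_0^2+a^2}\ \ge\ \tfrac12\varphi_{1+a^2}.$$

Writing $q'$ for its derivative in the residual, the score formula gives

$$\lambda(\Sigma)=\mathbb E\int\frac{a^2q'^2+b^2(\partial_zq)^2}q\le Ca^2+\frac Ca\,\mathbb E\big[\pi^2+b^2\pi'^2\big]\le C\Big(a^2+\frac{p^2}{ab}\Big).$$

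The last step is Young's convolution inequality.

Take $a^2=c(d/n)D^{-2k-3}\log^{-2}(n/d)$ and $b^2=cD^{-2}/\log(n/d)$. Because $\alpha>3/4$, we eventually have $p^2\le a^3b$. Then $\Sigma$ is a $Ca^2$-trap, and Theorem 8(a) gives mean squared error at least $a^2=(d/n)^{1+o(1)}$.

Finally, the slab $|t|\le p$ eventually has mass greater than $d/n$. Hence $\mathsf{CR}(n)\le C\sigma_0^2(d/p+p^{-3})/n$, which tends to $0$ with $\sigma_0$. ∎
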